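# A speed limit for resampling: The exponential cost of Bayesian Fusion and quasi-stationary Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Fusion samples a product of $C$ sub-posteriors on $\mathbb R^d$ by weighting and resampling coalescing Brownian motions. It was designed to stay efficient when the sub-posteriors are numerous or in conflict, but the number $N$ of particles it needs has remained unknown. We prove that this number is exponential. Our main tool is a general speed limit: under a $G$-Lipschitz potential, resampling can imitate a drift of size at most of order $(G\log N)^{1/3}$, however it is scheduled. For Gaussian sub-posteriors whose means disagree by $H$ standard deviations, simulating the fusion measure takes $\exp\{\Theta(Cd+H^2)\}$ particles under the best tuning, as it does without resampling. The fused output is affected too. With the recommended mesh its error decays only logarithmically in $N$ over a superpolynomial range. For two identical log-concave sub-posteriors, every output particle can miss the bulk of the target unless $N$ is exponential in $d$. In a univariate example, a cost of order $2^C$ is needed to favour the correct mode. We also show that quasi-stationary Monte Carlo inflates the scale of a Gaussian target by a factor of order $(d/\log N)^{1/4}$ at best, and that this order is attained. The results concern exact path weights and multinomial resampling.

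*Keywords: Distributed data; Feynman–Kac model; Genealogy; Lower bounds; Sequential Monte Carlo*

## 1. Introduction

When data are held on $C$ machines, each machine can form its own *sub-posterior* $f_c$ on $\mathbb R^d$. The overall posterior is then the *fusion density*
$$f(y)\propto f_1(y)\cdots f_C(y).\tag{1}$$
Averaging draws from the $f_c$ (Scott et al., 2016) is cheap, but biased outside the Gaussian case. Monte Carlo Fusion (Dai et al., 2019) is an exact rejection sampler, but its acceptance rate falls quickly when the sub-posteriors are numerous or disagree. *Bayesian Fusion* (Dai, Pollock and Roberts, 2021, henceforth DPR) replaces rejection by sequential Monte Carlo (SMC), with the aim of removing these two weaknesses.

Whether it does so has not been settled. DPR bound the conditional effective sample size of each step in the limit $N\to\infty$. Chan et al. (2023) extend that analysis to preconditioned and hierarchical variants, and point to practical limits in $C$, conflict and dimension. Pagani et al. (2026) also report poor scaling, and bound the bias caused by computing the weights with a quadrature rule. None of these results determines how many particles are needed.

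General theory does not answer the question either. The collapse theorems of Bengtsson et al. (2008) and Chatterjee and Diaconis (2018) concern a single importance sampling step. A user of Bayesian Fusion can shorten the steps until each is benign, and for SMC samplers with Markov chain Monte Carlo moves this can remove the exponential cost (Beskos et al., 2014). For weighted diffusing particles, poor scaling with dimension has been argued from approximations and experiments (Nemec, 2010; Surace et al., 2019). A proof has to show that no resampling schedule, however frequent or adaptive, can steer the particles to the right place.

Our contributions are as follows.

- We prove a non-asymptotic bound on the steering that resampling can achieve (Theorem 1). It does not depend on the dimension or on the number of resampling steps.
- In DPR's Gaussian model, $\exp\{\Theta(Cd+H^2)\}$ particles are necessary and sufficient for simulating the fusion measure and its normalising constant (Theorem 2).
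- In the same model, with the recommended mesh, most of the output lies in polylogarithmically many tiny clusters (Theorem 3). This covers both of DPR's heterogeneity regimes, even for $d=1$.
- In high dimension all particles are expelled from the bulk of the target unless $N$ is exponential in $d$ (Theorem 4). A univariate example gives an exponential lower bound in $C$ for constant accuracy (Theorem 5).
- We find the exact order of the error of quasi-stationary Monte Carlo (Pollock et al., 2020) below its exponential threshold (Theorem 6).

The scale $(G\log N)^{1/3}$ is familiar from travelling-wave heuristics in population genetics, which also predict rapid coalescence of lineages (Tsimring et al., 1996; Neher and Hallatschek, 2013). Roberts and Schweinsberg (2021) analyse rigorously a related model with independent branching. Our arguments are different, and treat a population of fixed size with adaptive resampling.

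Section 2 presents the algorithm and the speed limit. Section 3 concerns the fused output, Section 4 gives examples, and Section 5 discusses what remains open. Proofs are in the appendices. Throughout, $\kappa$ and $K$ are small and large positive constants that may change from line to line. They are universal unless stated otherwise.

## 2. A speed limit for resampling

Let $P$ be an orthogonal projection on $\mathbb R^D$ and let $T>0$. The *proposal* is the diffusion
$$dX_t=-\frac{PX_t}{T-t}\,dt+dW_t,\qquad 0\le t\le T.\tag{2}$$
Given a continuous potential $\Phi$, we study the following algorithm.

> **Algorithm 1.** Fix a mesh $0=t_0<\dots<t_n=T$, and $N$ initial particles with positive weights. For $j=0,\dots,n-1$:
>
> (a) Decide, by any rule depending on the history, whether to resample. If so, draw $N$ particles independently with probabilities proportional to the weights, and reset all weights to 1.
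>
> (b) Move each particle independently by (2) until $t_{j+1}$, and multiply its weight by $\exp\{-\int_{t_j}^{t_{j+1}}\Phi(X_t)\,dt\}$.

Each particle inherits the trajectory of its ancestors. Adding a constant to $\Phi$ does not change the normalised weights.

For Bayesian Fusion, $D=Cd$ and $x=(x^{(1)},\dots,x^{(C)})$. The projection $P$ subtracts the average $\bar x$ from each block, and
$$\Phi(x)=\sum_{c=1}^C\phi_c(x^{(c)}),\qquad \phi_c=\frac{\operatorname{tr}\nabla^2 f_c}{2f_c}.$$
The initial particles are independent draws from $f_1\otimes\dots\otimes f_C$, with weights $\rho_0(x)=\exp\{-|Px|^2/(2T)\}$. At time $T$ the blocks share a common value $y$.

The *fusion measure* $\mathbb F$ has density $Z^{-1}\rho_0(X_0)\exp\{-\int_0^T\Phi(X_t)dt\}$ with respect to the proposal. Under $\mathbb F$ we have $y\sim f$ (DPR, Theorem 1), and $Z$ is a known multiple of $\int\prod_cf_c$. We write $\hat{\mathbb F}$ and $\hat f$ for the weighted empirical laws of the final trajectories and of their values $y$. The usual estimator $\hat Z$ is the product of the average weights just before each resampling and at time $T$.

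Algorithm 1 uses exact path weights, as does DPR's analysis of effective sample size (their Theorem 5). Implementations replace these weights by random estimates or by quadrature.

Our first result says that behaviour which is rare under the proposal remains rare, over a short time, among all descendants of a particle.

**Theorem 1.** *Let $0\le s<s+\tau\le T$. Condition on the history of Algorithm 1 up to time $s$, and choose one particle, located at $x$. Let $\varsigma$ be a stopping time for a single trajectory of (2) started from $x$ at time $s$, and let $q$ be the probability that $\varsigma\le s+\tau$. Suppose that until $\varsigma\wedge(s+\tau)$ this trajectory stays in a fixed set on which $\Phi$ is $G$-Lipschitz. Then the probability that $\varsigma$ occurs by time $s+\tau$, for the chosen particle or for any of its descendants, is at most*
$$3\,N^{1/2}\exp(5G^2\tau^3)\,q^{1/4}.$$

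*Proof.* See Appendix A. ∎

To interpret this, take $\tau=(G^{-2}\log N)^{1/3}$. Events with proposal probability $N^{-K}$ then remain unlikely throughout the population. In any given direction, the noise along a surviving trajectory therefore moves by $O(\sqrt{\tau\log N})$ in time $\tau$, which is a speed of order $(G\log N)^{1/3}$. For problems on a unit scale, the change of measure to $\mathbb F$ typically adds a drift of order $G$. Matching it requires $\log N\gtrsim G^2$.

### 2.1. Simulating the fusion measure

DPR develop their tuning guidance for the sub-posteriors $\mathcal N(a_c,\sigma^2I)$, where $\sigma^2=Cb/m$ and $m$ is the data size. Rescaling space by $\sigma$ and time by $\sigma^2$ gives the following model.

**Condition 1.** *We have $C\ge2$ and $f_c=\mathcal N(a_c,I_d)$, with $\sum_ca_c=0$. The heterogeneity is $H=(\sum_c|a_c|^2)^{1/2}$.*

DPR's regime $\mathrm{SH}(\lambda)$, which describes randomly allocated data, becomes $H^2=\lambda(C-1)$. Their regime $\mathrm{SSH}(\gamma)$, which describes persistent conflict, becomes $H^2=\gamma m$.

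**Theorem 2.** *Assume Condition 1, and suppose that $S:=Cd+H^2\ge K$.*

*(a) For every $T$ there is a set $\mathcal A$ of trajectories with $\mathbb F(\mathcal A)\ge1-e^{-\kappa S}$ such that the following holds. For every mesh, every resampling rule and every $N\le e^{\kappa S}$, with probability at least $1-e^{-\kappa S}$,*
$$\hat{\mathbb F}(\mathcal A)=0\qquad\text{and}\qquad\hat Z\le e^{-\kappa S}Z.$$

*(b) With $T=1$ and no resampling, the mean squared errors of $\hat Z/Z$ and of $\hat{\mathbb F}(F)$, for any $|F|\le1$, are at most $e^{KS}/N$.*

*Proof.* See Appendix B. ∎

Thus the sequential structure can improve on plain importance sampling by at most a constant factor in the exponent.

## 3. Accuracy of the fused output

Particle methods often approximate a terminal marginal well while approximating the law of the path badly. We therefore turn to $\hat f$, which is what the user receives.

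### 3.1. Sub-posteriors with unequal means

In our units DPR recommend a horizon of order at least $\sqrt C$. They recommend a regular mesh, with step of order $C^{-1/3}$ under $\mathrm{SH}(\lambda)$ and $m^{-1/3}$ under $\mathrm{SSH}(\gamma)$. In both regimes the step has order $H^{-2/3}$. Note that $\sqrt C\,y$ is standard Gaussian under $f$.

**Theorem 3.** *Assume Condition 1 with $H\ge2$, and fix $\delta\in(0,1]$. Let $T\ge1$, let the mesh be regular with step at least $\delta H^{-2/3}$, and use any resampling rule. Put $L=\log(NCdTH)$. The following statements hold with constants depending only on $\delta$.*

*(a) If $L\le\kappa H^{1/3}$, then with probability at least $1-e^{-L}$ there are at most $KL^{3/2}$ cubes, of side $KLH^{-1/3}$ in the variable $\sqrt C\,y$, that together carry more than half of $\hat f$.*

*(b) If $L\le\kappa H^{2/15}$, then with the same probability each univariate marginal of $\hat f$ is at Kolmogorov distance at least $\kappa L^{-3/2}$ from the corresponding marginal of $f$.*

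*Proof.* See Appendix C. ∎

Consequently, an error of at most $\varepsilon$ with probability $3/4$ requires
$$N\ \ge\ \frac{\exp\big(\kappa\min\{\varepsilon^{-2/3},H^{2/15}\}\big)}{CdTH}.$$
With the recommended tuning, no number of particles polynomial in $C$, $m$ and $1/\varepsilon$ suffices in either regime. This does not contradict DPR's effective sample size bounds. Those concern one step at a time, and send $N$ to infinity first.

### 3.2. Increasing dimension

Let $U(x)=\Pi x-u^*$, where $u^*\in\mathbb R^d$ and $\Pi$ is a $d\times D$ matrix with $\Pi\Pi^\top=I$ and $\Pi P=0$. Under (2), $U(X_t)$ is a standard Brownian motion, so $|U|^2$ grows at rate $d$. The next theorem shows that resampling cannot hold it back.

**Theorem 4.** *Let $d\ge2$. Suppose that $\Phi$ is continuously differentiable and that, for some $G,r>0$,*
$$|\nabla\Phi(x)|\le G\{1+|U(x)|/r\}\quad\text{for all }x.$$
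*Suppose also that*
$$\log(Nd)\le L\le\kappa d\qquad\text{and}\qquad Gr^3L\le\kappa d^3.$$
*Consider any initial particles and weights, any mesh and any resampling rule. Let $r_0$ be the smallest initial value of $|U|$. For each $t\le T$, with probability at least $1-e^{-L}$, every particle at time $t$ satisfies*
$$|U|^2\ge\min\{r^2,\ r_0^2+dt/2\}-4000\,Lr^2/d.$$

*Proof.* See Appendix D. ∎

**Corollary 1.** *In Bayesian Fusion, suppose that $d\ge2$ and $|\nabla\phi_c|\le B\sqrt d$ for all $c$. Fix $y^*\in\mathbb R^d$. If $T\ge4B$ and $\log(Nd)\le\kappa d/\sqrt C$, then with probability at least $1-e^{-\kappa d/\sqrt C}$ no output particle lies in the ball $\{y:|y-y^*|^2\le Bd/C\}$. Here $\kappa$ depends only on $B$.*

*Proof.* See Appendix D. ∎

If each $f_c$ is 1-strongly log-concave and $B>1$, this ball, centred at the mode, contains almost all of $f$ for large $d$. Lipschitz continuity of $\phi_c$ is also the setting of the main theorem of Pagani et al. (2026).

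The preconditioned proposal of Chan et al. (2023) takes the form (2) after a linear change of variables in each block. Since Theorem 4 allows arbitrary initial particles, it applies to the last merge of a hierarchical scheme, however accurate the earlier merges were.

## 4. Examples

### 4.1. Two identical log-concave sub-posteriors

Here there is no conflict, and no choice of horizon helps.

**Corollary 2.** *Let $C=2$ and $f_1(x)=f_2(x)\propto\prod_{k=1}^d\operatorname{sech}x_k$. Then $f(|y|^2<d)\to1$ as $d\to\infty$. If $d\ge K$ and $N\le e^{\kappa d}$, then for every horizon, mesh and resampling rule,*
$$\Pr\{\hat f(|y|^2<d)=0\}\ge1-e^{-\kappa d}.$$
*Conversely, with $T=1$ and no resampling, $\hat f(F)$ has mean squared error at most $e^{Kd}/N$ whenever $|F|\le1$.*

*Proof.* See Appendix D. ∎

### 4.2. Many univariate bimodal sub-posteriors

The next example gives an error of constant size when $d=1$. We allow resampling either at times fixed in advance or when the effective sample size falls below a threshold. To exclude near ties, the threshold is drawn afresh at each step, uniformly from an interval of length one such as $[N/2,N/2+1]$.

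**Theorem 5.** *Let $C$ be odd and sufficiently large, and put $R=1+\sqrt C$. There are smooth positive densities $f_1,\dots,f_C$ on $\mathbb R$, with each $\phi_c$ bounded below, that have the following properties. Each is within total variation distance $e^{-\kappa C}$ of a mixture of $\mathcal N(-R,1)$ and $\mathcal N(R,1)$ with both weights at least $\kappa C^{-2}$. Their fusion density satisfies $f(y>0)\ge0.99$. For every horizon, mesh and $N$,*
$$\mathbb E\,\hat f(y>0)\le\tfrac12+KNn(1+T)\,2^{-C}.$$

*Proof.* See Appendix E. ∎

The problem itself is easy, because polynomially many draws from each $f_c$ reveal the mixture weights. The construction combines two known phenomena. An exponentially small change in a double-well potential can redistribute its ground state (Simon, 1985), and suitable sets of Chebyshev nodes have matching moments (see, for example, Kong and Valiant, 2017).

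### 4.3. Quasi-stationary Monte Carlo

Take $P=0$, $D=d$ and $\Phi=\operatorname{tr}\nabla^2\pi/(2\pi)$ for a target density $\pi$. Algorithm 1 is then quasi-stationary Monte Carlo (Pollock et al., 2020) with exact weights. It is also diffusion Monte Carlo without a guiding function. The horizon plays no role, so we run it indefinitely.

**Theorem 6.** *(a) Suppose that $d\ge2$, that $|\nabla\Phi(x)|\le B(\sqrt d+|x-x^*|)$, and that $L:=\log(Nd)\le\kappa d$, where $\kappa$ depends only on $B$. Take any initial particles, mesh and resampling rule, and any $t\ge\sqrt{d/L}$. With probability at least $1-1/(Nd)$, every particle at time $t$ satisfies*
$$|x-x^*|\ge\kappa\sqrt d\,(d/L)^{1/4}.$$

*(b) Let $\pi=\mathcal N(0,I_d)$ and $4\le N\le e^d$. Start from any fixed particles, and resample at the multiples of $(\log N/d)^{1/2}$. If $r_j$ is the root mean square norm of the particles after the $j$th resampling, then*
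$$\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\mathbb E r_j\le K\sqrt d\,(d/\log N)^{1/4}.$$

*Proof.* See Appendix F. ∎

A standard Gaussian lies at radius about $\sqrt d$. For $d\le N\le e^{\kappa d}$, the smallest achievable inflation of that radius therefore has order $(d/\log N)^{1/4}$. Running for longer does not help.

## 5. Conclusions

Bayesian Fusion and quasi-stationary Monte Carlo both use a proposal that ignores the target, and rely on resampling to supply the missing drift. Theorem 1 quantifies how little drift resampling can supply. One-step effective sample sizes do not measure this shortfall, and refining the mesh does not repair it. Our lower bounds do not apply when the dynamics use the target, through a guiding drift or through invariant Markov moves, so these are the natural directions for scalable methods.

The results have limits. We have not treated random weight estimators or resampling schemes other than multinomial. Theorem 3 does not cover meshes much finer than the recommended one, and it gives a logarithmically small error. We expect, but have not proved, that the output in that setting collapses to a single cluster. The factor $1/\sqrt C$ in Corollary 1 is probably an artefact of the proof. Finally, the constants are not optimised, and the results are compatible with good performance on small problems.

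## Appendix A. Background and proof of Theorem 1

We use the following standard facts. For Gaussian concentration see Boucheron et al. (2013, Chapter 5).

- **(F1)** If $Y$ is Gaussian with covariance at most $\sigma^2I$ and $F$ is $G$-Lipschitz, then $\mathbb Ee^{a\{F(Y)-\mathbb EF(Y)\}}\le e^{a^2G^2\sigma^2/2}$ for all real $a$.
- **(F2)** For $k$-dimensional Brownian motion, $\Pr(\sup_{t\le\tau}|W_t|\ge2\sqrt{k\tau}+a)\le e^{-a^2/(2\tau)}$ for $a\ge0$.
- **(F3)** A continuous local martingale started at 0, with quadratic variation at most $v$, reaches $-a$ with probability at most $e^{-a^2/(2v)}$.
- **(F4)** A non-negative supermartingale $Y$ satisfies $\Pr(\sup Y\ge a)\le\mathbb EY_0/a$.

Given $X_s=x$, the solution of (2) is
$$X_t=(I-P)x+\frac{T-t}{T-s}Px+\Xi_t,\qquad \Xi_t=W_t-W_s-\int_s^t\frac{T-t}{(T-r)^2}P(W_r-W_s)\,dr.\tag{3}$$
The Gaussian vector $\Xi_t$ has covariance at most $(t-s)I$, and $|\Xi_t|\le2\sup_{s\le r\le t}|W_r-W_s|$.

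*Proof (Theorem 1).* Measure time from $s$. Extend $\Phi$ from the given set to a $G$-Lipschitz function on $\mathbb R^D$, and use this extension below. Write $\mathbb E_x$ for expectation over a single trajectory, and put
$$V_t=\Phi(X_t)-\mathbb E_x\Phi(X_t),\qquad g=G^2\tau^3.$$
By (F1), $\mathbb E_xe^{aV_t}\le e^{a^2G^2\tau/2}$ for $t\le\tau$. Jensen's inequality in the time variable gives
$$\mathbb E_x\exp\Big(2\tau V_t-\int_0^tV_r\,dr\Big)\le e^{9g/2},\qquad \mathbb E_x\exp\Big(2\int_0^\tau|V_r|\,dr\Big)\le2e^{2g}.\tag{4}$$

**A supermartingale.** Call the chosen particle and its descendants the *family*. Stop all processes when $\varsigma$ first occurs for a member. The family is *active* until it is stopped or becomes extinct.

Give the founder mass 1. Between resamplings, let the mass $\omega^i$ of member $i$ follow $d\omega^i_t=-V_t^i\omega_t^i\,dt$. At a resampling, share the total mass $\Omega=\sum_i\omega^i$ equally among the family's offspring, if there are any. While the family is active, its masses are proportional to its weights in Algorithm 1.

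For any non-negative martingale $F$ of a single trajectory,
$$Y_t=\sum_i\omega_t^i\exp\Big(\int_0^tV_r^i\,dr\Big)F_t^i\tag{5}$$
is a supermartingale with $Y_0=F_0$. Indeed, between resamplings the coefficient of each $F^i$ is constant. At a resampling, condition on which of the $N$ draws fall in the family. Those draws are independent with probabilities $\omega^i/\Omega$. Hence $Y$ is preserved in conditional mean if there is at least one such draw, and it drops to zero otherwise.

**A lower bound on the total mass.** While the family is active, $\ell_t=-\log\Omega_t$ is continuous and piecewise differentiable, with $\ell_0=0$ and $\ell_t'=\sum_i\omega_t^iV_t^i/\Omega_t$. Fix $t$, and use (5) with $F$ the conditional expectation of the first variable in (4). Together with Jensen's inequality, this gives
$$\mathbb E\big[1_{\rm active}\,e^{-\ell_t+2\tau\ell_t'}\big]\le\mathbb E\Big[1_{\rm active}\sum_i\omega_t^ie^{2\tau V_t^i}\Big]\le e^{9g/2}.$$
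So $I=\tau^{-1}\int_0^\tau1_{\rm active}\,e^{-\ell_t+2\tau\ell_t'}dt$ has mean at most $e^{9g/2}$.

Suppose that $\ell$ first reaches a level $a\ge1/2$ at time $t\le\tau$. By Jensen's inequality on $[0,t]$,
$$I\ge e^{-a}\,\frac t\tau\,e^{2a\tau/t}\ge e^a,$$
because $u^{-1}e^{2au}$ is increasing for $u\ge1$. Thus $\ell$ reaches $a$ with probability at most $e^{9g/2-a}$.

**Conclusion.** Now let $F_t$ be the conditional expectation of $1_{\{\varsigma\le\tau\}}\exp\int_0^\tau|V_r|dr$. By (4) and Cauchy–Schwarz, $F_0\le\sqrt{2q}\,e^g$.

Suppose that $\varsigma$ occurs for member $i$ at time $t$, before $\ell$ has reached $a$. Let $\sigma$ be the preceding resampling time, or 0 if there is none. Then $F_t^i\ge\exp\int_0^t|V^i_r|dr$, and its coefficient in (5) is at least $N^{-1}\Omega_\sigma\exp\int_0^\sigma V^i_rdr$. Therefore $Y_t\ge e^{-a}/N$.

By (F4), the probability in the theorem is at most
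$$e^{9g/2-a}+\sqrt{2q}\,Ne^{a+g}.$$
Choose $e^{-a}=N^{1/2}q^{1/4}$. If this gives $a<1/2$, the claimed bound exceeds 1. Otherwise the display proves it. ∎

## Appendix B. Proof of Theorem 2

Put $\alpha=(a_1,\dots,a_C)$, so that $P\alpha=\alpha$ and $|\alpha|=H$. Up to a constant, $\Phi(x)=|x-\alpha|^2/2$. When $H>0$, write $z_t=\langle X_t,\alpha\rangle/H$.

We first describe $\mathbb F$. The proposal multiplied by $\rho_0$ is proportional to the measure under which the blocks are independent Brownian bridges, with end points weighted by $\prod_cf_c(x^{(c)})p_T(x^{(c)},y)$. Here $p_T$ is the heat kernel. Now reverse time. For Brownian motion $B$ started at $y$, Girsanov's theorem identifies
$$\frac{f_c(B_T)}{f_c(y)}\exp\Big\{-\int_0^T\phi_c(B_t)\,dt\Big\}$$
as the density of the diffusion with drift $\nabla\log f_c(x)=a_c-x$. So under $\mathbb F$ we have $y\sim f$, and given $y$ the reversed blocks are independent Ornstein–Uhlenbeck processes.

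It follows that $X_t$ is Gaussian under $\mathbb F$, with
$$\mathbb E_{\mathbb F}X_t=(1-e^{-(T-t)})\alpha,\qquad\operatorname{Cov}(X_t)\preceq I,\qquad\operatorname{Cov}(PX_t)\preceq\tfrac12P.\tag{6}$$

*Proof of (a).* We construct $\mathcal A$ so that
$$\mathbb F(\mathcal A^c)\le Ke^{-\kappa S},\qquad\Pr\{\hat{\mathbb F}(\mathcal A)>0\}\le KN^{3/2}e^{-\kappa S}.\tag{7}$$

**Case 1: $H^2\le Cd$.** Put $D'=(C-1)d\ge S/4$, and take
$$\mathcal A=\{|PX_0-(1-e^{-T})\alpha|^2\le3D'/4\}.$$
The first bound in (7) follows from (6). By Anderson's inequality, an initial particle satisfies this condition with probability at most $\Pr(\chi^2_{D'}\le3D'/4)\le e^{-\kappa S}$. A union bound gives the second.

**Case 2: $H^2>Cd$ and $T\le1$.** Take $\mathcal A=\{z_0\le H-H/(2e)\}$. Under $\mathbb F$, $z_0$ has mean at most $H-H/e$ and variance at most 1. For an initial particle, $z_0\sim\mathcal N(H,1)$. This gives (7).

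**Case 3: $H^2>Cd$ and $T>1$.** Put $s=T-1$ and $\tau=1/400$. Let $\xi=z_{s+\tau}-(1-\tau)z_s$, and take
$$\mathcal A=\{|X_s-\alpha|\le3H,\ \ \xi\ge H\tau/5\}.$$
By (6),
$$\mathbb E_{\mathbb F}\xi=H\{\tau(1-e^{-1})-e^{-1}(e^\tau-1)\}\ge0.24H\tau,$$
and $\xi$ has variance at most 2. Also $\mathbb E_{\mathbb F}|X_s-\alpha|\le H/e+\sqrt D<2H$. The first bound in (7) follows from (F1).

For a particle with $|X_s-\alpha|\le3H$, let $\varsigma$ occur when $|W_t-W_s|$ reaches $H$, or at time $s+\tau$ if $\xi\ge H\tau/5$. Under the proposal, $\xi$ is centred Gaussian with variance at most $\tau$. With (F2), this gives $q\le2e^{-H^2\tau/50}$. By (3), the trajectory stays within distance $7H$ of $\alpha$ until $\varsigma\wedge(s+\tau)$, so we may take $G=7H$. Theorem 1 and a union bound over the particles at time $s$ yield
$$\Pr\{\hat{\mathbb F}(\mathcal A)>0\}\le4N^{3/2}\exp\{H^2\tau(245\tau^2-1/200)\}.$$
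The coefficient of $H^2$ is negative, which proves (7).

Finally, the calculation after (5), applied to the whole population, gives the usual identity $\mathbb E\{\hat Z\,\hat{\mathbb F}(\mathcal A^c)\}=Z\,\mathbb F(\mathcal A^c)$. On the event $\hat{\mathbb F}(\mathcal A)=0$ we have $\hat Z=\hat Z\,\hat{\mathbb F}(\mathcal A^c)$. Markov's inequality and (7) now prove (a), after decreasing $\kappa$.

*Proof of (b).* With $\Phi=|x-\alpha|^2/2$, the final weights $w$ are independent and at most 1. By Jensen's inequality and (3), $\mathbb Ew\ge\exp\mathbb E\log w\ge e^{-KS}$. Hence $\mathbb Ew^2/(\mathbb Ew)^2\le e^{KS}$, which bounds the relative variance of $\hat Z$. The claim for $\hat{\mathbb F}(F)$ follows from the same moment bound and
$$|\hat{\mathbb F}(F)-\mathbb F(F)|\le\Big|\frac{\hat Z}{Z}\hat{\mathbb F}(F)-\mathbb F(F)\Big|+\Big|\frac{\hat Z}{Z}-1\Big|.\qquad∎$$

## Appendix C. Proof of Theorem 3

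The idea is that a small change in one ancestor's noise greatly increases the weight of its descendants. Family weights are therefore heavy-tailed, and a few families dominate.

Constants may depend on $\delta$. The hypothesis $L\le\kappa H^{1/3}$ forces $H$ and $L$ to be as large as we wish. Subdividing the mesh, without adding resamplings, does not change the algorithm. So we may assume that the step $\Delta$ lies in $[\delta H^{-2/3},2\delta H^{-2/3}]$. Put
$$J=\lceil320\,\delta^{-3/2}\sqrt L\rceil,\qquad\theta=J\Delta\le\tfrac18,\qquad s=T-\theta,\qquad b=4\sqrt{\Delta L}.$$
Use orthonormal coordinates that include $z$ and the coordinates of $\sqrt C\,\bar x$. Then $\Phi$ equals $(z-H)^2/2$ plus a function of the other coordinates.

**Step 1: a likely event.** Let $\mathcal G$ be the event that both of the following hold:

- Every initial coordinate is within $4\sqrt L$ of its mean.
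- On every mesh interval, every coordinate of every driving Brownian motion stays within $b$ of its value at the start of the interval.

Since $N(n+1)D\le e^{2L}$, we have $\Pr(\mathcal G^c)\le2e^{-6L}$.

On $\mathcal G$, each coordinate of the noise along any trajectory is a piecewise linear function with slope at most $b/\Delta$, plus a remainder of size at most $2b$. Solving (2) shows that, for $t\ge s$,
$$|z_t|\le\frac{T-t}{T}|z_0|+\frac b\Delta(T-t)\log\frac T{T-t}+4b\le\frac H4+KL^2H^{-1/3}\le\frac H2.\tag{8}$$
Similarly, all coordinates are at most $e^{KL}$ in absolute value at all times. All weights therefore lie in $[e^{-\Lambda},e^\Lambda]$, where $\Lambda=e^{KL}$. Also, each coordinate of $\sqrt C\,\bar x$ moves by at most $Jb\le KLH^{-1/3}$ during $[s,T]$.

Condition on the history up to time $s$, including any resampling at $s$. Let $Y_i$ be the total final weight of the descendants of particle $i$, and put $Y=\sum_iY_i$. Let $\xi_i$ be the increment over $[s,s+\Delta]$ of the noise driving that particle's $z$-coordinate. Define $Y_i^*$ like $Y_i$, but count only trajectories with $z\le H/2$ on $[s,T]$, and set $Y_i^*=0$ if $|\xi_i|>b$.

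For $k\ge1$, let $\mathcal B$ be the event that
$$Y_i=Y_i^*\text{ for all }i,\qquad Ne^{-\Lambda}\le Y\le Ne^\Lambda,\qquad\sum_{i:\,Y_i\le Y/k}Y_i\ge Y/2.$$
On $\mathcal G\setminus\mathcal B$, at most $k$ families carry more than half of the weight, and each lies in a cube of side $2Jb$. It remains to bound $\Pr(\mathcal B\cap\mathcal G)$.

**Step 2: reduction to independent families.** There are at most $2^J$ possible sets of resampling times in $(s,T)$. The probability that a given set is used and $\mathcal B\cap\mathcal G$ occurs is at most the probability of $\mathcal B\cap\mathcal G$ when that set is imposed. Fix such times $\sigma_1<\dots<\sigma_M$, and put $\sigma_0=s$ and $\sigma_{M+1}=T$.

For weights $w_i$ with sum $w_+$, and offspring counts $o_i$ with sum $N$, the gamma integral gives
$$N!\prod_i\frac{(w_i/w_+)^{o_i}}{o_i!}=N\int_0^\infty\prod_ie^{-\beta w_i}\frac{(\beta w_i)^{o_i}}{o_i!}\,\frac{d\beta}\beta.$$
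A $\mathrm{Gamma}(N,1)$ variable lies in $[1/4,4N]$ with probability at least $1/2$. On $\mathcal G$ we may therefore restrict the integral to $|\log\beta|\le\Lambda':=\Lambda+\log(4N)$, at the cost of a factor 2.

Let $\Pr_\beta$ denote the branching system in which, at time $\sigma_l$, each particle of weight $w$ independently has $\mathrm{Poisson}(\beta_lw)$ offspring of weight 1. Applying the identity at each resampling gives
$$\Pr(\mathcal B\cap\mathcal G)\le2^J(4N\Lambda')^J\sup\Pr\nolimits_\beta(\mathcal B)\le e^{KJL}\sup\Pr\nolimits_\beta(\mathcal B).\tag{9}$$
The supremum is over configurations at time $s$, resampling times and deterministic $\beta_1,\dots,\beta_M$. Under $\Pr_\beta$ the families are independent.

**Step 3: heavy tails.** Define
$$\Psi(\lambda)=\sum_i\mathbb E_\beta(1-e^{-\lambda Y_i}),\qquad\Psi^*(\lambda)=\sum_i\mathbb E_\beta(1-e^{-\lambda Y_i^*}).$$
We claim that there is $A\ge e^{10}$ such that
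$$\Psi(\lambda)\ge e^{-5}\Psi^*(A\lambda)\qquad\text{for all }\lambda>0.\tag{10}$$

Put $\epsilon=\sqrt{\Delta/L}$. Add the drift $\epsilon/\Delta$ to a founder's $z$-noise on $[s,s+\Delta]$, before any branching. This raises the $z$-coordinate of every descendant by
$$h(t)=\frac\epsilon\Delta\int_s^{t\wedge(s+\Delta)}\frac{T-t}{T-r}\,dr.$$
We have $0\le h\le\epsilon$, and $h(t)\ge\epsilon(T-t)/\theta$ for $t\ge s+\Delta$. Hence $\int_s^Th\ge\epsilon\theta/8$. Where $z\le H/2$, the shift lowers $\Phi$ by $h(H-z-h/2)\ge hH/4$. Set
$$A_l=\exp\Big(\frac H4\int_s^{\sigma_l}h\Big)\ge1,\qquad A=A_{M+1}.$$
Then $\log A\ge HJ\Delta^{3/2}/(32\sqrt L)\ge10$.

Let $w_l$ be the weight factor acquired on $[\sigma_{l-1},\sigma_l]$, and let $\iota_l$ indicate that $z\le H/2$ on that interval. Put $\beta_{M+1}=1$, $g_{M+1}=\lambda$ and $g_{M+1}^*=A\lambda$. For $l=M+1,\dots,2$, define
$$g_{l-1}(x)=\mathbb E\big[1-e^{-\beta_lw_lg_l(X_{\sigma_l})}\big],\qquad g^*_{l-1}(x)=\mathbb E\big[1-e^{-\beta_lw_l\iota_lg^*_l(X_{\sigma_l})}\big],$$
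with the trajectory started from $x$ at time $\sigma_{l-1}$. By the Poisson generating function, the same expressions with $l=1$ are the summands of $\Psi(\lambda)$ and $\Psi^*(A\lambda)$. In that case $w_1$ includes the founder's weight at time $s$, and $\iota_1$ includes the condition $|\xi_i|\le b$.

Let $\mathbf e=\alpha/H$. We show by backward induction that
$$g_l\big(x+h(\sigma_l)\mathbf e\big)\ge g_l^*(x)/A_l,\qquad1\le l\le M+1.$$
This is an equality for $l=M+1$. For the inductive step, drive the shifted and unshifted trajectories by the same noise. When $\iota_l=1$, the shift multiplies $w_l$ by at least $A_l/A_{l-1}$. Hence
$$g_{l-1}\big(x+h(\sigma_{l-1})\mathbf e\big)\ge\mathbb E\big[1-e^{-\beta_lw_l\iota_lg_l^*(X_{\sigma_l})/A_{l-1}}\big]\ge g_{l-1}^*(x)/A_{l-1}.$$
The last step uses concavity of $1-e^{-u}$ and $A_{l-1}\ge1$.

For the first interval, the same comparison holds with $A_0=1$ after a Cameron–Martin change of variables. This introduces the density $\exp\{-\epsilon\xi_i/\Delta-\epsilon^2/(2\Delta)\}$, which is at least $e^{-5}$ when $|\xi_i|\le b$. Summing over founders proves (10).

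**Step 4: few families dominate.** Consider the part of $\mathcal B$ on which $\zeta\le Y\le2\zeta$, and put $\lambda=k/(2A\zeta)$. Families with $Y_i\le Y/k$ have $A\lambda Y_i\le1$, so on this event
$$\sum_i\big(1-e^{-A\lambda Y_i^*}\big)\ge\tfrac12A\lambda\cdot\tfrac12\zeta=k/8.$$

If $\Psi^*(A\lambda)\le k/32$, this has probability at most $e^{-k/16}$, by the Chernoff bound for independent variables in $[0,1]$. Otherwise, independence and (10) give
$$\Pr\nolimits_\beta(Y\le2\zeta)\le e^{2\lambda\zeta-\Psi(\lambda)}\le\exp\Big(\frac kA-\frac{e^{-5}k}{32}\Big)\le\exp\Big(-\frac{e^{-5}k}{64}\Big).$$

At most $4\Lambda$ dyadic values of $\zeta$ are needed. By (9), $\Pr(\mathcal B\cap\mathcal G)\le e^{KJL-\kappa k}$. Taking $k$ to be a sufficiently large multiple of $L^{3/2}$ proves (a).

For (b), one of the cubes has weight at least $1/k$. Its projection onto any coordinate has $f$-probability at most $KLH^{-1/3}$, which is below $1/(2k)$ when $L\le\kappa H^{2/15}$. The Kolmogorov distance is then at least $1/(4k)$. ∎

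## Appendix D. Proofs of Theorem 4 and Corollaries 1 and 2

*Proof (Theorem 4).* Put $\tau=8000\,r^2L/d^2$. For small enough $\kappa$, the hypotheses give
$$d\tau\le r^2/64,\qquad r^2/(128\tau)\ge10L,\qquad G^2\tau^3\le L/40.$$

Consider a time window of length $\tau'\le\tau$, and a particle with $|U|=R$ at its start. Put $\varrho=\max(2,R/r)$. Let $\varsigma$ occur when $U$ has moved by $\varrho r/4$. If $R\le2r$, let it also occur when the martingale $M=2\int\langle U,dU\rangle$ reaches $-d\tau/2$.

Until $\varsigma$, the trajectory remains in the convex set $\{|U|\le5\varrho r/4\}$, on which $\Phi$ is $2\varrho G$-Lipschitz. By (F2), the first way of stopping has proposal probability at most $e^{-\varrho^2r^2/(128\tau)}\le e^{-10\varrho^2L}$. If $R\le2r$, the stopped martingale has quadratic variation at most $25r^2\tau$. By (F3), the second way then has probability at most $e^{-40L}=e^{-10\varrho^2L}$.

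By Theorem 1, $\varsigma$ occurs for some descendant with probability at most
$$4N^{1/2}e^{\varrho^2L/2-5\varrho^2L/2}\le4N^{1/2}e^{-8L}.$$

Put $t_*=\max(0,t-2r^2/d)$. Cover $[t_*,t]$ by consecutive windows of length $\tau$, the last possibly shorter. There are at most $d$ of them. With probability at least $1-4dN^{3/2}e^{-8L}\ge1-e^{-L}$, no stopping occurs for any particle in any window.

On this event, follow any trajectory. If it starts a window with $R>2r$, it ends the window with $|U|>3r/2$. If $R\le2r$, Itô's formula shows that it ends with $|U|^2\ge R^2+d\tau'-d\tau/2$. Induction over the windows gives
$$|U(X_t)|^2\ge\min\{r^2,\ |U(X_{t_*})|^2+d(t-t_*)/2\}-d\tau/2.$$
If $t_*>0$, the minimum equals $r^2$. If $t_*=0$, use $|U(X_0)|\ge r_0$. ∎

*Proof (Corollary 1).* Apply Theorem 4 at time $T$ with $U=\sqrt C(\bar x-y^*)$, $G=B\sqrt{Cd}$, $r^2=2Bd$ and $L=\kappa d/\sqrt C$. For small $\kappa$ its hypotheses hold, and its lower bound exceeds $Bd$. ∎

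*Proof (Corollary 2).* Here $\phi_c(x)=\sum_k(\frac12-\operatorname{sech}^2x_k)$, so $|\Phi|\le d$ and $|\nabla\Phi|\le\sqrt{2d}$. The densities proportional to $\operatorname{sech}$ and $\operatorname{sech}^2$ have variances $\pi^2/4$ and $\pi^2/12$. Since $\pi^2/12<1$, the first claim is the law of large numbers.

Take $U=\sqrt2\,\bar x$. For an initial particle, $|U|^2$ is a sum of $d$ independent, identically distributed non-negative variables with mean $\pi^2/4>2.4$. Thus $r_0^2\ge2.2d$ except with probability $Ne^{-\kappa d}$. Apply Theorem 4 with $r^2=3d$, and with $L$ a small multiple of $d$. It gives $2|y|^2\ge2d$ for every output particle. The converse follows as in Theorem 2(b). ∎

## Appendix E. Proof of Theorem 5

**Construction.** Let $f_0$ be the equal mixture of $\mathcal N(-R,1)$ and $\mathcal N(R,1)$, and put $\phi_0=f_0''/(2f_0)\ge-1/2$. Choose a smooth even function $\chi$ with values in $[0,1]$ and $|\chi'|\le2$, equal to 1 for $|x|\le R-1$ and to 0 for $|x|\ge R$. Define
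$$\psi(x)=\eta\int_0^x\frac{\chi(u)}{f_0(u)^2}\,du,$$
with $\eta$ chosen so that $\psi(R)=1$. Then $\psi$ is odd and $|\psi|\le1$. Since $f_0\le e^{-C/2}$ on $[0,1]$, we have $\eta\le e^{-C}$.

Put $\vartheta=0.1$, and define
$$\epsilon_c=\cos\frac{\vartheta+2\pi c}C,\qquad f_c=f_0(1+\epsilon_c\psi).$$
We have $1-|\epsilon_c|\ge\kappa C^{-2}$, so each $f_c$ is a positive probability density. If $\mathsf T_C$ is the Chebyshev polynomial of degree $C$, then
$$\prod_c(x-\epsilon_c)=2^{1-C}\{\mathsf T_C(x)-\cos\vartheta\}.\tag{11}$$
On the support of $\chi'$, the density $f_0$ is bounded below by a constant. Differentiation therefore gives
$$|\phi_c-\phi_0|=\left|\frac{\epsilon_c\eta\chi'}{2f_0^2(1+\epsilon_c\psi)}\right|\le KC^2e^{-C}.\tag{12}$$

**The fusion density.** For $x\ge R/2$, we have $1-\psi(x)\le KRe^{-C+R^2/4}\le e^{-\kappa C}$. The region $|x|<R/2$ has exponentially small mass under each $f_c$. These two facts give the stated approximation by mixtures, with weights $(1\pm\epsilon_c)/2$.

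Since $C$ is odd, (11) shows that, uniformly for $\pm x\ge R/2$,
$$\prod_c\{1+\epsilon_c\psi(x)\}=(1+o(1))\,2^{1-C}(1\pm\cos\vartheta).$$
The integral of $\prod_cf_c$ over each of these two regions is at least $e^{-KC}$. Over $|x|<R/2$ it is at most $R\,2^Ce^{-CR^2/8}$, which is negligible. As $f_0$ is even, $f(y>0)\to(1+\cos\vartheta)/2>0.99$.

**The algorithm.** Consider a reference algorithm with the same initial law, but with every $\phi_c$ replaced by $\phi_0$. Couple the two algorithms using the same noise and thresholds.

By (12), while their genealogies agree, their log weights differ by at most $\nu=KTC^3e^{-C}$. We may assume $\nu\le1$, since otherwise the claim is trivial. Each resampling draw can then be coupled with failure probability at most $K\nu$. The effective sample sizes differ by at most $KN\nu$, so each resampling decision differs with probability at most $KN\nu$. Hence the two values of $\mathbb E\hat f(y>0)$ differ by at most $KNn\nu\le KNnT2^{-C}$.

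In the reference algorithm, the dynamics commute with permutations of a particle's coordinates, and the weights and output are invariant under them. We may therefore permute the coordinates of each initial particle independently and uniformly. Its density becomes
$$\prod_cf_0(x_c)\ \sum_{k=0}^C\binom Ck^{-1}e_k(\epsilon_1,\dots,\epsilon_C)\,e_k\big(\psi(x_1),\dots,\psi(x_C)\big),$$
where $e_k$ is the $k$th elementary symmetric polynomial.

The polynomial $\mathsf T_C$ is odd. By (11), $e_k(\epsilon)=0$ for odd $k<C$, and $|e_C(\epsilon)|\le2^{1-C}$. This density is thus within total variation distance $2^{1-C}$ of its image under $x\mapsto-x$. The reference algorithm commutes with that reflection, so it satisfies
$$\mathbb E\hat f(y>0)\le\mathbb E\hat f(y<0)+N2^{1-C}.$$
The two expectations sum to at most 1. Combining this with the coupling bound completes the proof. ∎

## Appendix F. Proof of Theorem 6

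*Proof of (a).* Apply Theorem 4 with $U=x-x^*$, $r^2=\kappa_1d\sqrt{d/L}$ and $G=Br$. Since $Gr^3L=B\kappa_1^2d^3$, we can choose $\kappa_1\le1/2$, depending on $B$, to satisfy the bound on this quantity. If $L/d$ is small enough, then $r\ge\sqrt d$, so the gradient condition holds, and also $4000L/d\le1/2$. Finally $dt/2\ge r^2$. The conclusion is $|x-x^*|^2\ge r^2/2$.

*Proof of (b).* Take $\Phi=|x|^2/2$. Put $\ell=\log N$, $\Delta=\sqrt{\ell/d}$ and $a=\sqrt{\Delta\ell}$, so that $a^2\le d\Delta=\ell/\Delta$. Condition on the positions $x_i$ just after a resampling, let $r$ be their root mean square norm, and restart the clock.

The weighted mean $\mu_t$ of $\Phi$ has drift $d/2$ minus the weighted variance of $\Phi$. Hence $\mathbb E\mu_\Delta\le\mathbb E\mu_t+d\Delta/2$ for $t\le\Delta$. Moreover, for any random index $I$,
$$\int_0^\Delta\mu_t\,dt=-\log\Big\{\frac1N\sum_ie^{-\int_0^\Delta\Phi(X_t^i)dt}\Big\}\le\ell+\int_0^\Delta\Phi(X_t^I)\,dt.$$
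Let $\xi_i=\Delta^{-1}\int_0^\Delta\langle x_i/|x_i|,W_t^i\rangle dt$, using any unit vector if $x_i=0$. These variables are independent $\mathcal N(0,\Delta/3)$. By (F2), $\mathbb E\max_i\sup_{t\le\Delta}|W_t^i|^2\le Kd\Delta$. Therefore
$$\mathbb E\mu_\Delta\le\mathbb E\big(\tfrac12|x_I|^2+|x_I|\xi_I\big)+Kd\Delta.\tag{13}$$

There is a universal $\epsilon>0$ such that the minimum of any fixed collection of at least $N/2$ of the $\xi_i$ has mean at most $-2\epsilon a$. Its absolute value has mean at most $Ka$. We choose $I$ as follows.

- If some $|x_i|\le r-\epsilon a$, take $I=i$.
- Otherwise, since the average of the $|x_i|$ is at most $r$, at least $N/2$ of them lie within $\epsilon a$ of $r$. Among these, let $I$ minimise $\xi_i$.

In both cases (13) gives $\mathbb E\mu_\Delta\le r^2/2-\epsilon ar+Kd\Del\Delta$, where the last term is $Kd\Delta$. Resampling is unbiased, so
$$\tfrac12\mathbb Er_{j+1}^2\le\tfrac12\mathbb Er_j^2-\epsilon a\,\mathbb Er_j+Kd\Delta.$$
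Summing over $j$ bounds the long-run average of $\mathbb Er_j$ by $Kd\Delta/a=K\sqrt d\,(d/\ell)^{1/4}$. ∎
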